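# Down the Borel Hierarchy, One Condition at a Time: The Size of Safety Reductions that Compose

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large a safety reduction has to be if it must remain correct when further Muller conditions are imposed on the same arena. For every Muller condition and every $n$ we construct a deterministic safety automaton such that, on arenas with at most $n$ vertices, every conjunction of Muller conditions is solved by the product of these automata. For a fixed condition of alternation index $d$, the automaton has $O(n^{d+1})$ states. For every fixed non-trivial condition this is optimal in the worst case, even for nondeterministic automata tailored to the arena and a single added parity condition. The bound $\Theta(n^{d+1})$ extends to every fixed $\omega$-regular non-safety condition to which Muller conditions are added, and to the memory of permissive strategies that leave room for such additions. For parity conditions with unboundedly many priorities the optimal size is $2^{\Theta(n)}$, so no quasi-polynomial safety reduction for parity games composes.

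## 1 Introduction

The winning condition of an infinite game is often a conjunction of requirements, and these need not all be known at the same time. Safety conditions suit this situation well: they are conjoined by a product of automata, and they have most permissive winning strategies. Neider, Rabinovich, and Zimmermann [20] introduced *safety reductions* to make such tools available higher up in the Borel hierarchy. A safety reduction replaces a winning condition by a stronger safety condition that Player 0 can still enforce from her whole winning region.

Small safety reductions are known. On an arena with $n$ vertices, a counter up to $n$ handles a Büchi condition. The separating automata behind the quasi-polynomial algorithms for parity games [5, 7, 15] are safety reductions of size $n^{O(\log n)}$, and of size $n(\log n)^{O(1)}$ for a fixed number of priorities. However, such reductions need not *compose*. The counter for one requirement may forbid every strategy that also satisfies a second one.

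The reduction for Muller games in [20] is different. It rests on McNaughton's scores [19] and on the theorem of Fearnley and Zimmermann [10] that the winner can keep her opponent's scores below three. Each losing set is constrained separately, so the reduction of a conjunction is the intersection of the reductions of its conjuncts. The journal version [21] presents a compositional solution algorithm. The price is size. Over $n-1$ letters, the longest words with all scores below three have length $3^{n-1}-1$ [10]. Hence, this reduction needs at least $3^{n-1}$ states for a Büchi condition with one target on a complete arena. One could instead admit all winning strategies with bounded memory, following Bernet, Janin, and Walukiewicz [4]. But the bound has to cover the memory needed for the whole conjunction, which can be factorial in the number of colours [8].

We ask how much of this price is necessary: *how small can a safety reduction be if it has to survive the addition of arbitrary Muller conditions on the same arena?* To our knowledge, this question has not been considered.

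Our first result is that every fixed Muller condition has a reduction of polynomial size that composes. The degree is determined by the *index* $d$ of the condition, which counts nested alternations between losing and winning sets. If the Zielonka tree of the condition has $\ell$ leaves, our automaton has at most
$$\ell\cdot 2^{d+1}\binom{n+d}{d+1}$$
states. It depends only on the condition and on $n$, and not on the arena, the other conjuncts, or their number. For a Büchi condition it is a counter up to $n(n+1)/2$. If all conjuncts together distinguish only $k$ classes of vertices, then $O(nk^d\log^d n)$ states suffice for a fixed condition.

Our second result is an unconditional lower bound. It holds for nondeterministic automata that are tailored to the arena and only have to survive one further parity condition. For parity conditions with priorities $0,\dots,2d+1$ and $d\le n$, the optimal worst-case size is $(\Theta(n/(d+1)))^{d+1}$. With no bound on the priorities it is $2^{\Theta(n)}$, in contrast to the quasi-polynomial size of separating automata. Finally, for every fixed $\omega$-regular condition of index $d$ that is not a safety condition, the optimal worst-case size of a reduction that survives added Muller conditions is $\Theta(n^{d+1})$. The same bounds hold for the memory of permissive strategies with this property.

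Compositional synthesis with counters was studied by Kupferman, Piterman, and Vardi [17] and by Filiot, Jin, and Raskin [11]. There, the bound that guarantees completeness depends on the whole specification. The most general controllers of Klein, Baier, and Klüppelholz [16] use fairness constraints. The strategy templates of Anand, Nayak, and Schmuck [2] use liveness constraints, and their composition is incomplete. Avni et al. [3] combine objectives on one-player graphs by random scheduling.

Technically, two works are closest to ours. Anand et al. [1] build separating automata for disjunctions, and we use their sequential products and universal sequences. Hausmann, Jurdziński, and Piterman [13] combine Zielonka trees with universal trees to solve Emerson–Lei games, using the tree of the entire condition. Our automata have similar ingredients, but see only one conjunct. The main point is to find a single strategy that all of them accept.

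## 2 Definitions

An arena $\mathcal A=(V,V_0,V_1,E)$ is a finite directed graph in which every vertex has a successor, with $V$ partitioned between Player 0 and Player 1. A play is an infinite path. We write $\mathrm{Occ}(w)$ for the set of letters of a word $w$, $\mathrm{Last}(w)$ for its last letter, and $\mathrm{Inf}(\rho)$ for the set of letters occurring infinitely often in $\rho$. In a game $(\mathcal A,\mathrm{Win})$, the winning region $W_0$ consists of the vertices from which Player 0 has a strategy whose consistent plays all lie in $\mathrm{Win}$.

A regular language $L\subseteq V^*$ is a *safety reduction* [20] for the game if every play with all prefixes in $L$ lies in $\mathrm{Win}$, and Player 0 can keep all prefixes in $L$ from every vertex of $W_0$.

A *Muller condition* over a finite non-empty set $C$ of colours is a family $\mathcal F$ of non-empty subsets of $C$. These are *accepting*, and the other non-empty subsets are *rejecting*. The condition is *non-trivial* if both kinds exist. A colouring $\gamma\colon V\to C$ yields
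$$\mathrm{Win}(\gamma,\mathcal F)=\{\rho\mid \gamma(\mathrm{Inf}(\rho))\in\mathcal F\}.$$
If $\gamma$ is the identity, we speak of a Muller game $(\mathcal A,\mathcal F_0)$. Muller games are determined [12]. In a *parity condition* the colours are natural numbers, called priorities, and a set is accepting if its maximum is even. Büchi and co-Büchi conditions are the parity conditions over $\{1,2\}$ and $\{0,1\}$.

The *index* of $\mathcal F$ is the largest $d\ge0$ for which there is a chain
$$R_1\subset A_1\subset\dots\subset R_d\subset A_d$$
of rejecting sets $R_j$ and accepting sets $A_j$. The *Zielonka tree* [24] of $\mathcal F$ has root $C$. The children of an accepting node are its maximal rejecting subsets, and the children of a rejecting node are its maximal accepting subsets. Thus, a branch has at most $d$ rejecting nodes other than the root. The tree of a parity condition has one leaf, and the parity condition over $\{0,\dots,2d+1\}$ has index $d$.

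A *monitor* is a deterministic finite automaton with a partial transition function. It accepts a finite or infinite word if its run never gets stuck. It is *sound* for $\mathcal F$ if $\mathrm{Inf}(\alpha)\in\mathcal F$ for every infinite word $\alpha$ that it accepts.

**Example 1.** Let Player 0 own the vertices $0,1,2$, with edges in both directions between $0$ and $1$ and between $1$ and $2$. She can visit both $0$ and $2$ infinitely often. The reduction of [20] for the Büchi target $\{0\}$ allows at most two consecutive vertices outside the target. It is correct on its own. But it forbids the infix $121$, and with it every play that visits $2$ infinitely often.

## 3 Oldest-First Strategies for Muller Games

In this section, we construct the strategy that all our monitors will accept. Fix a Muller game $(\mathcal A,\mathcal F_0)$ and an arbitrary labelling $\kappa\colon V\to K$. The main case is that $\kappa$ is the identity. The strategy always aims at the label that has waited longest, in the tradition of latest appearance records [12, 18]. We need a description of the infixes of its plays.

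**Definition 1.** A finite word is *layered over* $X\subseteq V$ if it is a concatenation of non-empty *pieces* $y_j$ such that the sets $\mathrm{Occ}(y_j)$ are pairwise disjoint, and every piece is a single letter or satisfies $\mathrm{Occ}(y_j)\subseteq D\subseteq X$ for some $D\in\mathcal F_0$.

**Lemma 1.** *Player 0 has a strategy $\sigma$ such that every consistent play $\rho$ starting in $W_0$ has the following properties.*

1. *Every finite prefix of $\rho$ is layered over $V$.*
2. *Let $xvy$ be an infix of $\rho$ with $v\in V$, and let $X$ be the set of vertices whose label occurs in $xv$. If $\mathrm{Occ}(y)\subseteq X$, then $vy$ is layered over $X$.*

The proof uses the decomposition of winning regions due to McNaughton [18] and Zielonka [24], which we first derive in a convenient form. Write $\mathrm{Attr}_i^X(T)$ for the attractor of Player $i$ to $T$ in the subarena induced by $X$. Call $X$ *won* if it is empty or induces a subarena in which Player 0 wins from every vertex. Call $Y\subseteq X$ a *trap in $X$* if no vertex of $Y\cap V_1$ has a successor in $X\setminus Y$.

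We use two standard facts. The winning region of Player 0 in a subarena is a won trap in it. If $X$ is won, then so is $X\setminus\mathrm{Attr}_0^X(T)$, since removing her attractor takes moves away from Player 1 only.

A *block* is a won set that belongs to $\mathcal F_0$. A *layering* of $X$ is an ordered partition of $X$ into blocks and singletons marked as *transient*, such that:

- **(L1)** Every edge inside $X$ from a vertex of Player 1 leads to the same or an earlier part. If the vertex is transient, the edge leads to an earlier part.
- **(L2)** Every transient vertex of Player 0 has a designated successor in an earlier part.

**Lemma 2.** *Every won set $X$ has a layering.*

*Proof.* We use induction on $|X|$, the empty case being trivial. Let $D$ be a minimal non-empty won trap in $X$. We claim that $D\in\mathcal F_0$.

For $u\in D$ let $Y_u=D\setminus\mathrm{Attr}_1^D(\{u\})$, which is a trap in $D$. The winning region of Player 0 in $Y_u$ is a won trap in $X$ that is smaller than $D$, so it is empty. By determinacy, Player 1 wins everywhere in $Y_u$.

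Inside $D$, let Player 1 consider the vertices $u\in D$ in cyclic order. While the play is in $Y_u$, he follows a winning strategy for $Y_u$. When it is outside $Y_u$, he forces a visit to $u$ and turns to the next vertex. The play either has a suffix consistent with one of his winning strategies, or has infinity set $D$. Since $D$ is won, the claim follows.

Now list $D$, then the other vertices of $\mathrm{Attr}_0^X(D)$ as transient singletons in the order in which they enter the attractor, and then a layering of $X\setminus\mathrm{Attr}_0^X(D)$. This is a layering of $X$. ∎

*Proof of Lemma 1.* Fix a layering $\Lambda(X)$ of every won set $X$. For a block $D$ and a label $a\in\kappa(D)$, fix an ordered partition $\Lambda(D,a)$ of $D$ as follows. It begins with the *target* $T=D\cap\kappa^{-1}(a)$. The other vertices of $\mathrm{Attr}_0^D(T)$ follow as transient singletons in attractor order, with attractor moves as designated successors. It ends with $\Lambda(D\setminus\mathrm{Attr}_0^D(T))$. Conditions (L1) and (L2) hold inside $D$ at all vertices outside $T$.

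Given a play prefix $w$, order the labels by their last occurrence in $w$. Labels that do not occur count as oldest and are ordered among themselves in a fixed way. Start from $\Lambda(W_0)$ and repeatedly *refine* a block $D$, that is, replace it by $\Lambda(D,a)$ for the oldest label $a\in\kappa(D)$. New blocks are proper subsets of $D$, so eventually only targets and transient vertices remain. The result does not depend on the order of the refinements.

Let $v=\mathrm{Last}(w)\in V_0\cap W_0$. If $v$ ends up transient, then $\sigma(w)$ is its designated successor. If $v$ ends up in the target of a block $D$, then $\sigma(w)$ is any successor in $D$. Consistent plays from $W_0$ stay in $W_0$. Moreover, the following holds at every stage of the refinement for $w$:

> $(*)$ If $\mathrm{Last}(w)$ is not in a target, then the next vertex of a consistent play lies in the same or an earlier part. If $\mathrm{Last}(w)$ is transient, it lies in an earlier part.

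For moves of Player 1, this is (L1), which refinement preserves outside targets. For transient vertices of Player 0, it is (L2). If a vertex of Player 0 lies in a block $D$ at some stage, then $\sigma(w)\in D$, because all later refinements of $D$ and their designated successors stay inside $D$.

For the first statement, apply $(*)$ to $\Lambda(W_0)$ and cut the prefix wherever the part changes.

For the second statement, consider the prefixes $w$ of $\rho$ that end within the given occurrence of $vy$. For all of them, the labels outside $\kappa(X)$ are older than those in $\kappa(X)$ and have the same relative order. Hence, the oldest label of a block $D\not\subseteq X$ lies outside $\kappa(X)$ and does not depend on $w$.

Refine only blocks that are not contained in $X$, for as long as there are any. The resulting ordered partition is the same for all these $w$. Its blocks are subsets of $X$, and its targets are disjoint from $X$, so $vy$ meets no target. By $(*)$, cutting $vy$ wherever the part changes shows that it is layered over $X$. ∎

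## 4 Solving Conjunctions by Composing Monitors

In this section, we build a monitor for each condition separately. The key observation is that a set that is winning for a conjunction is winning for each conjunct. Hence, a monitor can exploit Lemma 1 without knowing the other conjuncts.

**Theorem 1.** *For every Muller condition $\mathcal F$ and every $n\ge1$, one can effectively construct a monitor $\mathfrak M_{\mathcal F,n}$ such that the following hold.*

1. *$\mathfrak M_{\mathcal F,n}$ is sound for $\mathcal F$.*
2. *Let $\mathcal A$ have at most $n$ vertices and let $\mathrm{Win}=\bigcap_{i=1}^r\mathrm{Win}(\gamma_i,\mathcal F^i)$. Player 0 has a strategy such that $\mathfrak M_{\mathcal F^i,n}$ accepts $\gamma_i(\rho)$ for every $i$ and every consistent play $\rho$ starting in her winning region of $(\mathcal A,\mathrm{Win})$.*
3. *If $\mathcal F$ has index $d$ and its Zielonka tree has $\ell$ leaves, then $\mathfrak M_{\mathcal F,n}$ has at most $\ell\,2^{d+1}\binom{n+d}{d+1}$ states.*

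By the first two statements, the product of the monitors is a safety reduction for the conjunction.

We begin with two tools in the style of [1]. The *sequential product* $\langle\mathfrak M_1,\dots,\mathfrak M_b\rangle$ over an alphabet $S$ is the disjoint union of the monitors and one final state without transitions. It starts in the initial state of $\mathfrak M_1$. If a letter of $S$ has no transition at the current state of $\mathfrak M_j$, the product consumes it and moves to the initial state of $\mathfrak M_{j+1}$, or to the final state if $j=b$.

The *universal sequence* $U_0$ is empty. For $q\ge1$, the sequence $U_q$ consists of $U_{\lfloor q/2\rfloor}$, the entry $q$, and $U_{q-1-\lfloor q/2\rfloor}$, in this order. It has $q$ entries.

**Lemma 3.**

1. *Let $y_1,\dots,y_a\in S^+$ and $j_1<\dots<j_a\le b$. Suppose that for each $i$, either $y_i$ is a single letter or $\mathfrak M_{j_i}$ accepts all suffixes of $y_i$. Then the sequential product accepts $y_1\cdots y_a$.*
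2. *Every sequence of positive integers with sum at most $q$ is dominated entrywise by a subsequence of $U_q$.*

*Proof.* 1. Regard the final state as component $b+1$. Inductively, before reading $y_i$ the run is in a component before $j_i$ or at the initial state of component $j_i$. If it is at that state while a non-empty suffix of $y_i$ remains, then it either stays in the component, or consumes the single letter $y_i$ and enters component $j_i+1$. In all cases the invariant is preserved.

2. If the sum is at most $\lfloor q/2\rfloor$, use the left part of $U_q$. Otherwise, match the middle entry with the first term at which the partial sum exceeds $\lfloor q/2\rfloor$, and use induction on both sides. ∎

For every node $S$ of the Zielonka tree and every $p\ge1$ we define a monitor $\mathfrak M(S,p)$ over $S$. Let $S_1,\dots,S_c$ be the children of $S$.

- If $S$ is an accepting leaf, then $\mathfrak M(S,p)$ has one state, with a loop for every letter of $S$.
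- If $S$ is accepting and $c\ge1$, take the disjoint union of the $\mathfrak M(S_j,p)$, starting in the first. From every state of $\mathfrak M(S_j,p)$, the letters of $S\setminus S_j$ lead to the initial state of the cyclically next component.
- If $S$ is rejecting, let $\mathrm{Row}(S,q)$ be the list obtained from $U_q$ by replacing each entry $s$ with $\mathfrak M(S_1,s),\dots,\mathfrak M(S_c,s)$. If $c=0$, replace each entry with a one-state monitor without transitions. Put
$$\mathfrak M(S,p)=\langle\mathrm{Row}(S,1),\dots,\mathrm{Row}(S,p)\rangle .$$

Finally, let $\mathfrak M_{\mathcal F,n}=\mathfrak M(C,n)$ if $C$ is accepting, and $\mathfrak M_{\mathcal F,n}=\langle\mathrm{Row}(C,n)\rangle$ otherwise. The next three lemmata prove the three statements of Theorem 1.

**Lemma 4.** *All these monitors are sound for $\mathcal F$.*

*Proof.* We use induction over the tree. All non-empty subsets of an accepting leaf are accepting. An infinite run of a sequential product eventually stays in one component, which then accepts a suffix of the input. The same holds at an accepting inner node $S$ if the added transitions are taken only finitely often. Otherwise, the infinity set is a subset of $S$ that is contained in no child of $S$, so it is accepting. ∎

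For the second statement, let $\mathcal F_0=\{D\subseteq V\mid\gamma_i(D)\in\mathcal F^i\text{ for all }i\}$. The Muller game $(\mathcal A,\mathcal F_0)$ is the game $(\mathcal A,\mathrm{Win})$. Take $\sigma$ from Lemma 1, with $\kappa$ the identity. Fix a consistent play $\rho$ from $W_0$ and a conjunct $(\gamma,\mathcal F)$.

**Lemma 5.** *If $w$ is an infix of $\rho$ with $\gamma(w)\in S^*$ and $|\mathrm{Occ}(w)|\le p$, then $\mathfrak M(S,p)$ accepts $\gamma(w)$. Furthermore, $\mathfrak M_{\mathcal F,n}$ accepts $\gamma(\rho)$.*

*Proof.* We use induction over the tree. Accepting leaves are trivial. At an accepting inner node, each visit to a component $\mathfrak M(S_j,p)$ begins in its initial state and reads an infix of $\gamma(w)$ over $S_j$. By induction, it does not get stuck.

Let $S$ be rejecting. Cut $w$ before the first occurrence of each vertex, obtaining $w=z_1\cdots z_{p'}$ with $p'\le p$. By Lemma 1.2, the word $z_q$ is layered over $X_q=\mathrm{Occ}(z_1\cdots z_q)$. Since $|X_q|=q$, the numbers $|\mathrm{Occ}(y)|$ of its pieces $y$ sum to at most $q$. By Lemma 3.2, we can assign the pieces, in order, to entries $s\ge|\mathrm{Occ}(y)|$ of $U_q$.

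A piece $y$ that is not a single letter satisfies $\mathrm{Occ}(y)\subseteq D\subseteq X_q$ for some $D\in\mathcal F_0$. Then $\gamma(D)$ is an accepting subset of $S$, so it is contained in a child $S_j$. By induction, $\mathfrak M(S_j,s)$ accepts all suffixes of $\gamma(y)$. Thus the pieces of $z_q$ are assigned to components of $\mathrm{Row}(S,q)$ as Lemma 3.1 requires, and $\gamma(w)$ is accepted.

If $C$ is accepting, the last claim follows immediately. Otherwise, apply the same assignment to an arbitrary prefix of $\rho$ and $\mathrm{Row}(C,n)$, using Lemma 1.1. ∎

**Lemma 6.** *The monitor $\mathfrak M_{\mathcal F,n}$ has at most $\ell\,2^{d+1}\binom{n+d}{d+1}$ states.*

*Proof.* Let $\varphi_h(p)=\binom{p+h}{h+1}$. Then $\varphi_h(p)=\sum_{q=1}^p\varphi_{h-1}(q)$ for $h\ge1$, so $\varphi_h(p)$ is non-decreasing in $h$. We first show
$$\sum_{s\in U_q}\varphi_h(s)\le2\varphi_h(q)-1\qquad(h,q\ge1),\tag{1}$$
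where entries are counted with multiplicity. For $a=\lfloor q/2\rfloor$ and $b=q-1-a$ we have
$$\varphi_1(a)+\varphi_1(b)=\lfloor q^2/4\rfloor<\varphi_1(q)/2 .$$
The ratio $\varphi_h(s)/\varphi_1(s)$ is non-decreasing for $s\ge1$, and $\varphi_h(0)=0$. Hence also $\varphi_h(a)+\varphi_h(b)<\varphi_h(q)/2$. By induction on $q$, the left side of (1) is at most $\varphi_h(q)+2\varphi_h(a)+2\varphi_h(b)<2\varphi_h(q)$, which proves (1).

Let $\ell(S)$ be the number of leaves of the subtree at $S$. Let $h=h(S)$ be the largest number of rejecting nodes on a branch of that subtree. We show by induction over the tree that $\mathfrak M(S,p)$ has at most $\ell(S)2^h\varphi_h(p)$ states. This is clear at accepting leaves, and at other accepting nodes it follows by summing over the children.

If $S$ is rejecting, then $\mathrm{Row}(S,q)$ has at most
$$\ell(S)\bigl(2^h\varphi_{h-1}(q)-1\bigr)\tag{2}$$
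states. For $h=1$, all children are leaves and the row has exactly $\ell(S)q$ states. For $h\ge2$, the induction hypothesis and (1) give at most $\ell(S)2^{h-1}(2\varphi_{h-1}(q)-1)$ states. Summing (2) over $q\le p$ and adding the final state completes the induction.

If $C$ is accepting, then $h(C)\le d$ and we are done. Otherwise $h(C)\le d+1$, and we apply (2) with $q=n$. ∎

The monitor for the priorities $\{0,1,2\}$ allows at most $n(n+1)/2$ occurrences of $1$ without an intervening $2$. Adding a consequence of a condition as a further conjunct does not change the game. This gives the following guarantee, however much memory the game requires.

**Corollary 1.** *In every Muller game $(\mathcal A,\mathcal F_0)$ with $n$ vertices, Player 0 has a winning strategy from $W_0$ with the following property. For all $R,G\subseteq V$ such that every set in $\mathcal F_0$ that meets $R$ also meets $G$, no consistent play from $W_0$ has an infix that avoids $G$ and visits $R$ more than $n(n+1)/2$ times.*

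The monitors can be made smaller if the whole specification distinguishes only few vertices.

**Theorem 2.** *Let $k\ge1$. If statement 2 of Theorem 1 is required only for conjunctions in which $v\mapsto(\gamma_1(v),\dots,\gamma_r(v))$ takes at most $k$ values, then sound monitors with at most $2\ell n\bigl(2k(1+\log_2n)\bigr)^d$ states suffice. They depend only on $\mathcal F$, $n$, and $k$.*

*Proof.* Change the construction only at rejecting nodes, where $\mathfrak M(S,p)$ becomes the sequential product of $k$ copies of $\mathrm{Row}(S,p)$. Soundness is unaffected.

Apply Lemma 1 with $\kappa=(\gamma_1,\dots,\gamma_r)$. In the proof of Lemma 5, cut $w$ before the first occurrence of each *label*. This gives at most $k$ factors. Each contains at most $p$ distinct vertices. Since labels determine colours, each is layered over a set whose colours lie in $S$. So each factor fits into one copy of $\mathrm{Row}(S,p)$, and the rest of that proof is unchanged.

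Let $\lambda=1+\log_2n$. By induction, the entries of $U_p$ sum to at most $p(1+\log_2p)$, which is at most $p\lambda$ for $1\le p\le n$. As in Lemma 6, induction over the tree gives two bounds for $h=h(S)\ge1$. A row $\mathrm{Row}(S,p)$ has at most $\ell(S)\,p\,(2k\lambda)^{h-1}$ states, and $\mathfrak M(S,p)$ has at most $\ell(S)\,p\,(2k\lambda)^h/\lambda$ states. Applying these at the root proves the claim. ∎

## 5 Extendable Strategies for Parity Games

In this section, we prove lower bounds. To make them as strong as possible, we use a model that covers both safety reductions and permissive strategies, and we demand less than Theorem 1 provides.

A *filter* for an arena is a triple $(Q,I,\Theta)$ with a finite set $Q$ of states, $I\subseteq V\times Q$, and $\Theta\subseteq Q\times E\times Q$. It *admits* a play $\rho$ if there are states $q_0,q_1,\dots$ with $(\rho_0,q_0)\in I$ and $(q_j,(\rho_j,\rho_{j+1}),q_{j+1})\in\Theta$ for all $j$.

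A monitor with a colouring is a filter with the same states, and so is a deterministic automaton for a safety reduction. A finite-state *multi-strategy* [4, 20] offers Player 0 a non-empty set of moves, depending on the current vertex and a deterministically updated memory state. It is a filter whose states are its memory states.

**Definition 2.** A filter is *extendable* for $(\mathcal A,\mathrm{Win})$ if the following hold for every $v\in W_0$.

1. Every admitted play from $v$ lies in $\mathrm{Win}$.
2. For every Muller condition $\mathrm{Win}'$ on $\mathcal A$ such that Player 0 can enforce $\mathrm{Win}\cap\mathrm{Win}'$ from $v$, she has a strategy whose consistent plays from $v$ are all admitted and lie in $\mathrm{Win}'$.

The monitors of Theorem 1 are extendable: apply the theorem to the two conjuncts $\mathrm{Win}$ and $\mathrm{Win}'$. The usual construction of permissive strategies [4, 20] preserves this property.

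**Lemma 7.** *An extendable monitor yields an extendable multi-strategy with the same number of states.*

*Proof.* Consider the safety game on the product of the arena and the monitor, in which Player 0 loses when the monitor gets stuck. The multi-strategy tracks the state of the monitor. In her winning positions it offers exactly the moves to winning positions, and elsewhere it is arbitrary.

By Definition 2.2 with $\mathrm{Win}'=V^\omega$, every $v\in W_0$ gives a winning initial position. So all consistent plays from $v$ are admitted by the monitor and lie in $\mathrm{Win}$. Conversely, a strategy whose plays are all admitted by the monitor never leaves the winning positions. Its plays are therefore consistent with the multi-strategy. ∎

**Theorem 3.** *There is a constant $c_0$ with the following property. Let $d\ge0$ and $m\ge1$, and let $N$ be the square of a positive multiple of $16$. There is a parity game with at most $c_0(N+dm)$ vertices and a priority function $\Omega$ into $\{0,\dots,2d+1\}$ for which every extendable filter has at least*
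$$N(m+1)^d/256$$
*states. This holds even if Definition 2 is imposed only at one designated vertex, and only for added parity conditions $\Omega'$ such that $(\Omega,\Omega')$ takes at most $d(2m+3)+3$ values.*

The arena has two parts. In a *maze*, the added condition prescribes a long route that the filter does not know in advance. In $d$ nested *bidding levels*, it forces Player 0 to tolerate $m$ refusals in a row on each level.

We build the maze from an expander. For every square $N$, the Margulis–Gabber–Galil multigraph on $N$ vertices is $8$-regular, and its adjacency matrix has norm at most $5\sqrt2<8$ on the vectors orthogonal to the all-ones vector [14, Theorem 8.2]. A fixed power of it is a symmetric non-negative integer matrix $H$ whose row sums equal an absolute constant $\Delta$, such that
$$\|H-(\Delta/N)J\|\le\Delta/128,\tag{3}$$
where $J$ is the all-ones matrix. View $H$ as a directed multigraph. It is connected, all in- and out-degrees equal $\Delta$, and its edge set $T$ has size $t=\Delta N$.

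Fix $e_*\in T$. A *tour* is an Euler tour $e_1\cdots e_t\in T^*$ with $e_1=e_*$. By the BEST theorem [22, Theorem 5.6.2], the number of tours is a positive multiple of $((\Delta-1)!)^N$. Since $(\Delta-1)!\ge(\Delta/\mathrm e)^\Delta/\Delta\ge(\Delta/4)^\Delta$, there are at least $(\Delta/4)^t$ tours.

The next lemma concerns words that contain many paths as scattered subsequences. Eppstein [9] proved related bounds for non-adaptive shortest-path algorithms, with a logarithmic loss on sparse graphs.

**Lemma 8.** *Let $\mu\ge1$. If $Z\in T^*$ contains $P^\mu$ as a subsequence for every tour $P$, then $|Z|\ge\mu tN/256$.*

*Proof.* Let $L=tN/128$. We first show that a word $Y$ of length at most $L$ contains at most a $4^{-t}$ fraction of the tours as subsequences.

Cut $Y$ into $t$ possibly empty chunks of length at most $N/128$. An embedding of a tour induces a non-decreasing map from its $t$ positions to the chunks. There are at most $4^t$ such maps. Fix one. Let $S_i$ be the set of source vertices of the edges in the chunk assigned to position $i$, and let $\Pi_i$ be the coordinate projection onto $S_i$. Put $\Pi_{t+1}=\Pi_1$. Since $|S_i|\le N/128$, we have $\|\Pi_iJ\Pi_{i+1}\|\le N/128$, and (3) gives
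$$\|\Pi_iH\Pi_{i+1}\|\le\Delta/64 .$$
Every tour inducing this map is a closed walk from the source of $e_*$ whose $i$-th vertex lies in $S_i$. These walks are counted by a diagonal entry of $\prod_{i=1}^t\Pi_iH\Pi_{i+1}$, so there are at most $(\Delta/64)^t$ of them. Altogether $Y$ contains at most $(\Delta/16)^t$ tours, as claimed.

Now cut $Z$ into $b=\lceil|Z|/L\rceil$ windows of length at most $L$, and fix an embedding of $P^\mu$ for each $P$. At most $b-1$ of the $\mu$ copies of $P$ cross a boundary between windows. Each window holds at most $L/t\le t$ copies, and for a uniformly random $P$ it holds any with probability at most $4^{-t}$. Taking expectations,
$$\mu\le b-1+bt4^{-t}\le b-1+b/2 .$$
As $\mu\ge1$, this forces $b\ge2$. Therefore $\mu\le2(b-1)\le2|Z|/L$. ∎

We now define the arena. A *sink* is a vertex whose only outgoing edge is a self-loop.

- Every $e\in T$ is a vertex of Player 0. Its successors are the *connectors* $(e,e')$, where $e'\in T$ starts at the vertex of $H$ at which $e$ ends.
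- A connector $(e,e')$ belongs to Player 1 and has two successors. One is a sink of its own. The other is $e'$ if $e'\ne e_*$, and the vertex $\mathit{hub}$ otherwise.
- The vertex $\mathit{hub}$ belongs to Player 1. Its successors are a sink of its own and the *requests* $r_1,\dots,r_d$.
- At $r_i$, Player 0 chooses one of the *bids* $b_{i,0},\dots,b_{i,m}$.
- At $b_{i,j}$, Player 1 moves to the *grant* $g_i$ or, if $j<m$, to the *refusal* $f_{i,j}$. Grants and refusals have the single successor $e_*$.

The designated vertex is $e_*$. The $2m+3$ vertices with first subscript $i$ form *level $i$*, and a passage through them is a *round* of level $i$. The arena has $(\Delta+2\Delta^2)N+2+d(2m+3)$ vertices. Let $\Omega$ be $0$ on sinks, $2i-1$ on $r_i$, $2i$ on $g_i$, and $1$ elsewhere.

A tour $P=e_1\cdots e_t$ determines the *route*
$$\pi_P=e_1\,(e_1,e_2)\,e_2\cdots e_t\,(e_t,e_*)$$
and a second priority function $\Omega_P$. With $o_i=(2m+2)i$, put
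$$\Omega_P(b_{i,0})=o_i,\qquad\Omega_P(b_{i,j})=o_i+2j-1\ \ (j\ge1),\qquad\Omega_P(f_{i,j})=o_i+2j+2 .$$
The sinks of connectors outside $\pi_P$ get priority $1$, and all remaining vertices get priority $0$. The bids and refusals of level $i$ have priorities in $[o_i,o_{i+1})$. The pair $(\Omega,\Omega_P)$ takes at most three values outside the levels, hence at most $d(2m+3)+3$ values overall.

**Lemma 9.** *For every tour $P$, Player 0 can enforce the conjunction of $\Omega$ and $\Omega_P$ from $e_*$.*

*Proof.* She follows $\pi_P$. At $r_i$ she chooses $b_{i,j}$, where $j$ is the number of refusals on level $i$ since the last visit to $g_i$, or since the start if there was none. As $b_{i,m}$ cannot be refused, always $j\le m$.

A consistent play that reaches a sink satisfies both conditions. Otherwise, let $i$ be the highest level played infinitely often. Any $m+1$ successive rounds of level $i$ include a grant, so $\Omega$ is satisfied. Whenever she bids $b_{i,j}$ with $j\ge1$, the previous round of level $i$ visited $f_{i,j-1}$, whose priority $o_i+2j$ is even and larger than that of the bid. So $\Omega_P$ is satisfied as well. ∎

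Call a finite path *$i$-rich* if one can mark $(m+1)^i$ disjoint occurrences of $\pi_P$ in it such that the largest $\Omega$-priority between any two consecutive marked occurrences is odd.

**Lemma 10.** *If $\sigma$ wins $\Omega_P$ from $e_*$, then some play from $e_*$ that is consistent with $\sigma$ has a $d$-rich prefix.*

*Proof.* We show the following by induction on $i$. Every consistent prefix that starts and ends in $e_*$ can be continued, consistently with $\sigma$, along an $i$-rich path from $e_*$ to $\mathit{hub}$ that uses no level above $i$.

For $i=0$, Player 1 just avoids the sinks. The strategy $\sigma$ must follow $\pi_P$, because at any other connector he could move to a sink of odd $\Omega_P$-priority.

For $i\ge1$, Player 1 alternates between $(i-1)$-rich continuations and rounds of level $i$. He keeps a counter $c$, initially $0$. If Player 0 bids $b_{i,j}$ with $j\le c$, he refuses and increments $c$. If $j>c$, he grants and resets $c$ to $0$. When $c$ reaches $m$, he adds one more $(i-1)$-rich continuation and stops. All his refusals are legal, since $j\le c<m$.

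Suppose he never stops. Then the rest of the play splits into finite segments, each ending with a visit to $g_i$ and containing no other. Consider one of them, and let $c$ be the counter value at its last bid $b_{i,j}$, so that $j>c$. All earlier bids of level $i$ in the segment have second subscript at most $c-1$. Hence all other $\Omega_P$-priorities in the segment are at most $o_i+2c<o_i+2j-1$. The largest priority in every segment is thus odd, which contradicts the assumption on $\sigma$.

So he stops, and his last $m+1$ continuations are separated by refused rounds of level $i$. Keep the marks in these continuations only. Between the last mark of one and the first mark of the next, the play visits $r_i$, but neither $g_i$ nor a higher level. The largest $\Omega$-priority there is $2i-1$, so the whole path is $i$-rich. ∎

*Proof of Theorem 3.* Let $(Q,I,\Theta)$ be a filter that satisfies Definition 2 at $e_*$ for the added conditions $\Omega_P$. Let $\Gamma$ be the graph on $V\times Q$ defined by $\Theta$, restricted to the nodes reachable from the pairs $(e_*,q)\in I$. A node inherits the $\Omega$-priority of its vertex. No closed walk in $\Gamma$ has an odd largest priority, since repeating it would give an admitted play from $e_*$ that violates $\Omega$.

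As in lower bounds for separating automata [7], we turn this into an order. Write $x\prec y$ if $\Gamma$ has a walk from $x$ to $y$, with at least one edge, whose largest priority is odd. This relation is transitive and irreflexive, so it extends to a linear order. List the nodes of $\Gamma$ that lie in $T\times Q$ in this order and erase their states. This gives a word $Z\in T^*$ with $|Z|\le t|Q|$.

Let $P$ be a tour and $\mu=(m+1)^d$. By Lemma 9 and extendability, some strategy wins $\Omega_P$ from $e_*$ and has only admitted plays. By Lemma 10, one of these plays has a $d$-rich prefix. Take a run of the filter on this play, and consider its nodes at the letters from $T$ in the marked routes. All vertices of a route have $\Omega$-priority $1$, so these nodes form a $\prec$-chain. Hence $P^\mu$ is a subsequence of $Z$.

Lemma 8 now gives $t|Q|\ge\mu tN/256$. ∎

**Corollary 2.** *There is a constant $c>0$ such that the following holds for $0\le d\le n$. Over parity games with at most $n$ vertices and priorities in $\{0,\dots,2d+1\}$, the worst-case size of a smallest extendable filter lies between*
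$$\Bigl(\frac{cn}{d+1}\Bigr)^{d+1}\quad\text{and}\quad\Bigl(\frac{11n}{d+1}\Bigr)^{d+1}.$$
*With no bound on the priorities, it lies between $2^{\Omega(n)}$ and $4^n$. The same bounds hold for the memory of extendable multi-strategies.*

*Proof.* The first upper bound follows from Theorem 1 and $\binom ab\le(\mathrm ea/b)^b$. For the second, take as colours the at most $n$ priorities that occur. The index is then some $d\le n/2$, and $2^{d+1}\binom{n+d}{d+1}\le2^{n+2d}\le4^n$. Lemma 7 transfers both bounds to multi-strategies.

For the lower bound, let $x=n/(c_0(d+1))$. If $x\ge256$, there is an admissible $N$ in $[x/4,x]$. Theorem 3 with $m=N$ then gives at least $(x/1024)^{d+1}$ states. If $x<256$, this bound is trivial. So $c=1/(1024c_0)$ works. For large $n$, the choice $d+1=\lfloor cn/2\rfloor$ gives $2^{\Omega(n)}$. ∎

Suppose that safety reductions are assigned to parity games so that the intersection of any two on the same arena is a safety reduction for the conjunction. Then each of them satisfies Definition 2 for added parity conditions, which is all that the lower bound uses. So their worst-case size is $2^{\Omega(n)}$.

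Theorem 3 also shows that Theorem 2 is nearly optimal. For fixed $d$ and $5d+3\le k\le n$, choosing $N=\Theta(n)$ and $m=\Theta(k)$ gives the lower bound $\Omega(nk^d)$ for the parity condition over $\{0,\dots,2d+1\}$. This is within a factor $O(\log^dn)$ of the upper bound.

## 6 Extendable Reductions for ω-Regular Games

In this section, we determine the cost of extendability for every fixed $\omega$-regular language $W\subseteq C^\omega$. A colouring $\gamma$ of an arena turns $W$ into the winning condition $\{\rho\mid\gamma(\rho)\in W\}$. The added conditions remain Muller conditions on that arena. We call $W$ a *safety condition* if it is closed in the Cantor topology.

Take a complete deterministic Muller automaton for $W$ in which all states are reachable. A *loop* is the set of states on a non-empty closed walk. The *index* of $W$ is the largest $d$ for which there is a chain $R_1\subset A_1\subset\dots\subset R_d\subset A_d$ of rejecting loops $R_j$ and accepting loops $A_j$. We use the following classical result [23]; see also [6]. The index depends only on $W$, and a language of index $d$ is recognized by a deterministic parity automaton with priorities in $\{0,\dots,2d+1\}$. For Muller conditions, the automaton that stores the last colour shows that this index agrees with that of Section 2.

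**Theorem 4.** *Fix an $\omega$-regular language $W$ of index $d$. Let $s_W(n)$ be the worst-case size of a smallest extendable filter over all coloured arenas with at most $n$ vertices and winning condition $W$.*

1. *If $W$ is a safety condition, then $s_W(n)=O(1)$.*
2. *Otherwise, $s_W(n)=\Theta(n^{d+1})$.*

*The constants depend on $W$. The upper bounds are attained by monitors that depend only on $W$ and $n$, and by multi-strategies. The lower bound holds even if only a single parity condition may be added.*

*Proof.* An $\omega$-regular safety condition is the set of infinite words accepted by some monitor, and this monitor is extendable.

For the general upper bound, let $\mathfrak P$ be a deterministic parity automaton for $W$ with $a$ states and priorities in $\{0,\dots,2d+1\}$. The product of the arena with $\mathfrak P$ has at most $an$ vertices. On it, $W$ becomes a parity condition, and an added Muller condition remains a Muller condition. Let the monitor run $\mathfrak P$ and feed its priorities into the monitor of Theorem 1 for this parity condition and $an$ vertices. It has $O(n^{d+1})$ states, and it is extendable by Theorem 1 applied to the product. Lemma 7 gives the multi-strategies.

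For the lower bound, we first find non-empty words $u,x_1,\dots,x_{\max(2d,1)}$ and an ultimately periodic infinite word $z$ such that:

- $ux_{p_1}x_{p_2}\cdots\in W$ if and only if $\limsup_jp_j$ is even, and
- $ux_{p_1}\cdots x_{p_j}z\in W$ for all $j$ and all $p_1,\dots,p_j$.

If $d\ge1$, take a chain of $2d$ loops as above and a state $q\in R_1$. Let $x_p$ label a closed walk from $q$ that visits exactly the $p$-th loop, and let $z=x_2^\omega$.

If $d=0$, use that $W$ is not closed: some $\alpha\notin W$ has only prefixes that extend to words of $W$. The states seen infinitely often on $\alpha$ form a rejecting loop. Let $q$ be one of them, and let $x_1$ label a closed walk from $q$ that visits exactly this loop. Some word is accepted from $q$, hence also an ultimately periodic word $z$.

In both cases, let $u$ be a non-empty word leading to $q$.

Now take the arena of Theorem 3 with $m=N$. Replace every non-sink vertex of $\Omega$-priority $p$ by a path coloured $x_p$. Its first vertex receives the incoming edges, and its last vertex inherits the owner and the outgoing edges. Replace every sink by a lasso coloured $z$. Finally, add an initial path coloured $u$ that leads to the path of $e_*$. The new arena has $O(N)$ vertices.

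Plays and strategies from the new initial vertex correspond bijectively to those from $e_*$, and $W$ corresponds to $\Omega$. Each $\Omega_P$ carries over by copying its priorities along the paths and lassos. An extendable filter for the new game induces a filter with the same states for the old one. Its initial pairs simulate the initial path and the path of $e_*$. A transition into a vertex simulates the path replacing that vertex, and a self-loop at a sink simulates one turn around the cycle of its lasso.

The induced filter satisfies Definition 2 at $e_*$ for all $\Omega_P$. By the proof of Theorem 3, it has at least $N^{d+1}/256$ states. For large $n$ we can choose $N=\Theta(n)$. ∎

A non-trivial Muller condition is not a safety condition. Hence, Theorem 1 is optimal up to a constant factor for each fixed non-trivial condition. For example, the optimal size is $\Theta(n)$ for co-Büchi conditions and $\Theta(n^2)$ for Büchi conditions.

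Some restriction on the added conditions is necessary. Consider the complete arena on two vertices $0,1$ of Player 0, with Büchi target $\{0\}$. An added $\omega$-regular condition can prescribe the play $(01^j)^\omega$ for any $j$. By pumping, a filter that admits all these plays also admits a losing one.

## 7 Conclusion

We have shown that Muller conditions can be replaced by safety conditions one at a time, knowing only a bound $n$ on the size of the arena. For a fixed non-trivial condition of index $d$, this takes $\Theta(n^{d+1})$ states in the worst case. The exponential size of the score-based reduction is therefore avoidable for every fixed condition. For parity conditions with unboundedly many priorities, exponential size is unavoidable. These results concern the individual reductions. The product of many monitors can still be large, and we do not claim a faster algorithm for solving conjunctions.

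Three quantitative questions remain. Our lower bound does not show whether the number of leaves of the Zielonka tree is a necessary factor in Theorem 1. For specifications that distinguish $k$ classes of vertices, a factor $\log^dn$ separates the two bounds. Finally, for parity conditions we do not know the optimal base of the exponential, which is at most four.

## References

[1] A. Anand, N. Fijalkow, A. Goubault-Larrecq, J. Leroux, P. Ohlmann. New algorithms for combinations of objectives using separating automata. GandALF 2021. arXiv:2109.08322.

[2] A. Anand, S. P. Nayak, A.-K. Schmuck. Synthesizing permissive winning strategy templates for parity games. CAV 2023. arXiv:2305.14026.

[3] G. Avni, T. A. Henzinger, K. Mallik, S. Sadhukhan, K. S. Thejaswini. Decoupled planning for multiple omega-regular objectives. 2026. arXiv:2605.13185.

[4] J. Bernet, D. Janin, I. Walukiewicz. Permissive strategies: from parity games to safety games. RAIRO Theor. Inform. Appl. 36, 2002.

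[5] C. S. Calude, S. Jain, B. Khoussainov, W. Li, F. Stephan. Deciding parity games in quasipolynomial time. STOC 2017.

[6] A. Casares, T. Colcombet, N. Fijalkow, K. Lehtinen. From Muller to parity and Rabin automata: optimal transformations preserving (history) determinism. arXiv:2305.04323.

[7] W. Czerwiński, L. Daviaud, N. Fijalkow, M. Jurdziński, R. Lazić, P. Parys. Universal trees grow inside separating automata: quasi-polynomial lower bounds for parity games. SODA 2019. arXiv:1807.10546.

[8] S. Dziembowski, M. Jurdziński, I. Walukiewicz. How much memory is needed to win infinite games? LICS 1997.

[9] D. Eppstein. Lower bounds for non-adaptive shortest path relaxation. 2023. arXiv:2305.09230.

[10] J. Fearnley, M. Zimmermann. Playing Muller games in a hurry. Int. J. Found. Comput. Sci. 23, 2012. arXiv:1006.1410.

[11] E. Filiot, N. Jin, J.-F. Raskin. Antichains and compositional algorithms for LTL synthesis. Formal Methods Syst. Des. 39, 2011.

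[12] Y. Gurevich, L. Harrington. Trees, automata, and games. STOC 1982.

[13] D. Hausmann, M. Jurdziński, N. Piterman. Solving Streett and Emerson-Lei games with universal trees. 2026. arXiv:2608.16500.

[14] S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. Bull. Amer. Math. Soc. 43, 2006.

[15] M. Jurdziński, R. Lazić. Succinct progress measures for solving parity games. LICS 2017.

[16] J. Klein, C. Baier, S. Klüppelholz. Compositional construction of most general controllers. Acta Inform. 52, 2015.

[17] O. Kupferman, N. Piterman, M. Y. Vardi. Safraless compositional synthesis. CAV 2006.

[18] R. McNaughton. Infinite games played on finite graphs. Ann. Pure Appl. Logic 65, 1993.

[19] R. McNaughton. Playing infinite games in finite time. In *A Half-Century of Automata Theory*, World Scientific, 2000.

[20] D. Neider, R. Rabinovich, M. Zimmermann. Down the Borel hierarchy: solving Muller games via safety games. GandALF 2012. arXiv:1210.2457.

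[21] D. Neider, R. Rabinovich, M. Zimmermann. Down the Borel hierarchy: solving Muller games via safety games. Theoret. Comput. Sci. 560, 2014.

[22] R. P. Stanley. *Enumerative Combinatorics*, Volume 2. Cambridge University Press, 1999.

[23] K. Wagner. On ω-regular sets. Information and Control 43, 1979.

[24] W. Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. Theoret. Comput. Sci. 200, 1998.
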